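# A Short Proof of the Minimax Rule for Combining Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balsubramani and Freund (2015a) solved a game that models the aggregation of binary classifiers using unlabeled data. We give a short, self-contained proof of their theorem, covering the value of the game and the optimal strategies of both players. The adversary's labels come from minimizing one explicit function over a cube. The proof does not invoke the minimax theorem, linear programming duality, or a separation theorem.

**Keywords:** Ensemble aggregation, minimax, elementary proof

## 1. Introduction

Suppose that $p$ binary classifiers have each made predictions on $n$ unlabeled examples, and that we know a bound on each classifier's error rate. We want predictions that do well against every labeling consistent with these bounds. Balsubramani and Freund (2015a) showed that the best choice is a weighted vote clipped to $[-1,1]$, with weights that minimize a convex *slack function*.

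It takes one line to check that this vote achieves its guarantee. The difficulty is to show that nothing does better, which requires a worst-case labeling.

Two scenarios show why the weights do not simply reveal that labeling. In both there is one example and one classifier, which predicts $+1$. The classifier's correlation with the randomized label is at least $1/3$ in scenario A, and at least $2/3$ in scenario B. Both have optimal weight $1$ and optimal prediction $+1$. Yet the worst-case label has mean $1/3$ in A and $2/3$ in B. With many classifiers, all such undetermined labels must be chosen together to respect $p$ constraints.

Earlier proofs overcome this by quoting duality theorems. Here we write down a function of the labels whose minimizer is a worst-case labeling, and check this directly. The function is borrowed from the classical method of multipliers.

Section 2 fixes notation, and Section 3 states the theorem. Section 4 explains the construction, Section 5 compares it with earlier work, and Section 6 concludes. The proof is in Appendix A, and two supplementary facts are proved in Appendix B.

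## 2. Preliminaries

The matrix $\mathbf F\in[-1,1]^{p\times n}$ holds the ensemble's predictions. Its column $\mathbf x_j$ lists the predictions on example $j$. A randomized labeling is described by its vector of means $\mathbf z\in[-1,1]^n$, and $\mathbf b\in\mathbb R^p$ contains lower bounds on the classifiers' correlations with the labels. Define the **shortfall** of a labeling, and the set of **feasible** labelings, by
$$
\mathbf r(\mathbf z)=\mathbf b-\tfrac1n\mathbf F\mathbf z,
\qquad
Z=\{\mathbf z\in[-1,1]^n:\ \mathbf r(\mathbf z)\le \mathbf 0\}.
$$
As in the original paper, we assume that $Z$ is nonempty.

Write $[a]_+=\max(0,a)$, and let $\operatorname{clip}(a)$ be the point of $[-1,1]$ nearest to $a$. Thus $|a-\operatorname{clip}(a)|=[|a|-1]_+$. These operations, and inequalities, apply to vectors coordinate by coordinate.

## 3. The Transductive Classification Game

The predictor chooses $\mathbf g\in[-1,1]^n$, and an adversary replies with a feasible labeling. The predictor's payoff is the correlation between the two, so the game has value
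$$
V=\max_{\mathbf g\in[-1,1]^n}\ \min_{\mathbf z\in Z}\ \tfrac1n\mathbf z^\top\mathbf g .
$$
A prediction $\mathbf g$ is optimal if $\min_{\mathbf z\in Z}\frac1n\mathbf z^\top\mathbf g=V$. A labeling $\mathbf z\in Z$ is optimal if $\max_{\mathbf g}\frac1n\mathbf z^\top\mathbf g=V$, that is, if $\frac1n\|\mathbf z\|_1=V$.

**Definition 1 (Slack Function).** For $\sigma\ge\mathbf 0$ in $\mathbb R^p$, let
$$
\gamma(\sigma)=\frac1n\sum_{j=1}^n\big[\,|\mathbf x_j^\top\sigma|-1\,\big]_+-\mathbf b^\top\sigma .
$$
An **optimal weighting** is a minimizer of $\gamma$ over $\sigma\ge\mathbf 0$.

**Theorem 2 (Balsubramani and Freund, 2015a).** *Let $\sigma^*$ be any optimal weighting. Then $V=-\gamma(\sigma^*)$, and the prediction $\mathbf g^*=\operatorname{clip}(\mathbf F^\top\sigma^*)$ is optimal. An optimal labeling exists, and every optimal labeling $\mathbf z^*$ satisfies*
$$
z_j^*=\begin{cases}0&\text{if }|\mathbf x_j^\top\sigma^*|<1,\\ \operatorname{sgn}(\mathbf x_j^\top\sigma^*)&\text{if }|\mathbf x_j^\top\sigma^*|>1.\end{cases}
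\tag{1}
$$

The proof shows that the adversary may play any minimizer of
$$
\Phi(\mathbf z)=\tfrac1n\|\mathbf z\|_1+\tfrac12\big\|[\sigma^*+\mathbf r(\mathbf z)]_+\big\|_2^2
\tag{2}
$$
over the whole cube $[-1,1]^n$. The $p$ constraints are not imposed, but the minimizer turns out to satisfy them.

The original statement presupposes that an optimal weighting exists. For completeness, Lemma 5 verifies this as well.

## 4. Interpretation and Discussion

### 4.1 Why the Construction Works

Let $\hat{\mathbf z}$ minimize $\Phi$, and revise the weights to $\tau=[\sigma^*+\mathbf r(\hat{\mathbf z})]_+$. A classifier gains weight if its constraint is violated. It loses weight, if it has any, when its constraint holds strictly.

The function $\Phi$ is chosen so that any such change strictly lowers the slack function. Since $\sigma^*$ is already optimal, no change can occur. So every constraint holds, and those of the positively weighted classifiers hold with equality.

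In the scenarios of the introduction, $\Phi(z)=|z|+\frac12[1+b-z]_+^2$. Its minimizer is $z=b$, which is the worst-case label in both cases.

### 4.2 No Other Optimal Predictions

Theorem 2 provides an optimal prediction for each optimal weighting. The same argument shows that this list is complete.

**Proposition 3.** *Every optimal prediction equals $\operatorname{clip}(\mathbf F^\top\sigma)$ for some optimal weighting $\sigma$.*

## 5. Related Work

The proof of Balsubramani and Freund (2015a) first applies the minimax theorem to a Lagrangian, which yields $V$ and $\mathbf g^*$. To find $\mathbf z^*$, it applies the minimax theorem again and rewrites the result as a linear program in $2n$ variables. It then invokes strong duality and works through the complementary slackness conditions. Here Lemma 4 replaces all three appeals to duality, and (1) follows from one inequality. The bound (6) below is their Observation 4, which they deduce from their duality lemma.

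The simplest later treatment we know is that of Balsubramani and Freund (2016), which extends the formulas for $V$ and $\mathbf g^*$ to general losses. It also rests on Lagrange duality, followed by a scalar optimization for each example, and its main theorem does not describe $\mathbf z^*$. Related games are solved through duality by Mazuelas, Romero and Grünwald (2022) and by An and Dasgupta (2024). One could likewise obtain Lemma 4 by quoting strong duality, but the quoted theorem would then contain the only difficult step.

Closest in spirit is the single-constraint game of Balsubramani and Freund (2015b). There the adversary's strategy is found by sorting the examples, and both strategies are then checked directly. Minimizing (2) takes the place of sorting when there are several constraints.

The function (2) is not new. Up to a constant, it is the augmented Lagrangian of Hestenes (1969) and Powell (1969), in the form for inequalities studied by Rockafellar (1973). Passing from $\sigma^*$ to $\tau$ is one step of their method of multipliers. That step is known to be a proximal step on the dual problem, and so to fix optimal multipliers (Rockafellar, 1976). Our contribution is to check this fixed-point property directly and use it to solve the game without any duality theory.

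Quadratic penalties have also been used to prove multiplier rules (McShane, 1973; Haeser and Oliveira dos Santos, 2024) and linear programming duality (Korman, McCann and Seis, 2013). Those arguments let the penalty grow and pass to a limit of approximate solutions. Shifting the penalty by $\sigma^*$ makes a single minimization exact.

## 6. Conclusions and Open Problems

The equilibrium of the aggregation game follows from a scalar inequality and one minimization over the cube. Two questions are left open here:

- The slack function can be minimized while streaming through the examples. Can a nearly worst-case labeling be produced from (2) with similarly little memory?
- For an infinite ensemble, an optimal weighting need not exist. Is there an equally direct construction in that case?

## References

S. An and S. Dasgupta. Convergence behavior of an adversarial weak supervision method. *UAI*, 2024. arXiv:2405.16013.

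A. Balsubramani and Y. Freund. Optimally combining classifiers using unlabeled data. *COLT*, 2015a. arXiv:1503.01811.

A. Balsubramani and Y. Freund. PAC-Bayes with minimax for confidence-rated transduction. arXiv:1501.03838, 2015b.

A. Balsubramani and Y. Freund. Optimal binary classifier aggregation for general losses. *NIPS*, 2016. arXiv:1510.00452.

G. Haeser and D. Oliveira dos Santos. A simple proof of existence of Lagrange multipliers. arXiv:2402.05335, 2024.

M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.* 4, 1969.

J. Korman, R. J. McCann and C. Seis. A penalization approach to linear programming duality with application to capacity constrained transport. arXiv:1309.3022, 2013.

S. Mazuelas, M. Romero and P. Grünwald. Minimax risk classifiers with 0-1 loss. arXiv:2201.06487, 2022.

E. J. McShane. The Lagrange multiplier rule. *Amer. Math. Monthly* 80, 1973.

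M. J. D. Powell. A method for nonlinear constraints in minimization problems. In *Optimization* (R. Fletcher, ed.), Academic Press, 1969.

R. T. Rockafellar. The multiplier method of Hestenes and Powell applied to convex programming. *J. Optim. Theory Appl.* 12, 1973.

R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.

## Appendix A. Proof of Theorem 2

For $\mathbf z\in[-1,1]^n$ and $\sigma\ge\mathbf 0$, put
$$
L(\mathbf z,\sigma)=\tfrac1n\|\mathbf z\|_1+\sigma^\top\mathbf r(\mathbf z)
=\mathbf b^\top\sigma-\frac1n\sum_{j=1}^n\big(z_j\,\mathbf x_j^\top\sigma-|z_j|\big).
$$
For real $m$, the maximum of $zm-|z|$ over $z\in[-1,1]$ is $[|m|-1]_+$. It is attained only at $z=0$ if $|m|<1$, and only at $z=\operatorname{sgn}(m)$ if $|m|>1$. Therefore
$$
\min_{\mathbf z\in[-1,1]^n}L(\mathbf z,\sigma)=-\gamma(\sigma),
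\tag{3}
$$
and every minimizer of $L(\cdot,\sigma^*)$ has the form (1).

**Lemma 4.** *There is a labeling $\hat{\mathbf z}\in Z$ with $\frac1n\|\hat{\mathbf z}\|_1=-\gamma(\sigma^*)$.*

*Proof.* Let $\hat{\mathbf z}$ minimize the continuous function $\Phi$ of (2) over the cube. Set $\rho=\mathbf r(\hat{\mathbf z})$ and $\tau=[\sigma^*+\rho]_+$.

The norm is convex, $\mathbf r$ is affine, and $\frac12[a]_+^2$ has derivative $[a]_+$. So for any $\mathbf z$ in the cube, as $t\downarrow0$,
$$
0\le\Phi\big(\hat{\mathbf z}+t(\mathbf z-\hat{\mathbf z})\big)-\Phi(\hat{\mathbf z})
\le t\big(L(\mathbf z,\tau)-L(\hat{\mathbf z},\tau)\big)+o(t).
\tag{4}
$$
Hence $\hat{\mathbf z}$ minimizes $L(\cdot,\tau)$. By (3) and the optimality of $\sigma^*$,
$$
L(\hat{\mathbf z},\tau)=-\gamma(\tau)\le-\gamma(\sigma^*)\le L(\hat{\mathbf z},\sigma^*).
\tag{5}
$$
Comparing the two ends gives $(\tau-\sigma^*)^\top\rho\le0$. But whenever $\tau_i-\sigma_i^*=\max(\rho_i,-\sigma_i^*)$ is nonzero, its product with $\rho_i$ is positive. So $\tau=\sigma^*$.

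The equation $\sigma^*=[\sigma^*+\rho]_+$ says that $\rho\le\mathbf 0$, with $\rho_i=0$ whenever $\sigma_i^*>0$. Thus $\hat{\mathbf z}\in Z$ and $\frac1n\|\hat{\mathbf z}\|_1=L(\hat{\mathbf z},\sigma^*)$, which equals $-\gamma(\sigma^*)$ by (5). ∎

### A.1 Derivation of $V$ and $\mathbf g^*$

Clipping moves $\mathbf x_j^\top\sigma$ by exactly $[|\mathbf x_j^\top\sigma|-1]_+$. So for every $\sigma\ge\mathbf 0$ and $\mathbf z\in Z$,
$$
\tfrac1n\mathbf z^\top\operatorname{clip}(\mathbf F^\top\sigma)
\ \ge\ \tfrac1n\sigma^\top\mathbf F\mathbf z-\frac1n\sum_{j=1}^n\big[|\mathbf x_j^\top\sigma|-1\big]_+
\ \ge\ -\gamma(\sigma).
\tag{6}
$$
Thus $\mathbf g^*$ earns at least $-\gamma(\sigma^*)$ against every feasible labeling. By Lemma 4, no prediction earns more than this against $\hat{\mathbf z}$. Hence $V=-\gamma(\sigma^*)$, and both $\mathbf g^*$ and $\hat{\mathbf z}$ are optimal.

### A.2 Derivation of $\mathbf z^*$

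Let $\mathbf z^*$ be any optimal labeling. Since $\mathbf r(\mathbf z^*)\le\mathbf 0$,
$$
L(\mathbf z^*,\sigma^*)\le\tfrac1n\|\mathbf z^*\|_1=V=-\gamma(\sigma^*).
$$
By (3), $\mathbf z^*$ minimizes $L(\cdot,\sigma^*)$, so it has the form (1). This proves Theorem 2. ∎

## Appendix B. Miscellaneous Proofs

The first proof is the standard argument that a piecewise-linear minimum can be found at a vertex.

**Lemma 5.** *An optimal weighting exists.*

*Proof.* For any $\mathbf z\in Z$, (3) gives $-\gamma(\sigma)\le L(\mathbf z,\sigma)\le1$, so $\gamma$ is bounded below. Consider the finite list of equations $\sigma_i=0$ and $\mathbf x_j^\top\sigma=\pm1$. Call $\sigma\ge\mathbf 0$ a *corner* if it is the only solution of the listed equations that it satisfies. There are finitely many corners.

If $\sigma$ is not a corner, the equations it satisfies hold on a whole line through it. Along that line, until a further equation becomes true, the coordinates stay nonnegative and $\gamma$ is affine. Move along the line in the direction that decreases $\gamma$ or, if the slope is zero, in a direction that decreases some coordinate. A further equation must eventually become true, because $\gamma$ and the coordinates are bounded below on the orthant.

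Repeating this reaches a corner in finitely many steps without increasing $\gamma$. So the best corner is a minimizer. ∎

*Proof of Proposition 3.* Fix an optimal $\mathbf g$, and replace $\frac1n\|\mathbf z\|_1$ by $\frac1n\mathbf z^\top\mathbf g$ in $L$ and $\Phi$. Then (3) holds with $\gamma$ replaced by
$$
\gamma_{\mathbf g}(\sigma)=\tfrac1n\|\mathbf F^\top\sigma-\mathbf g\|_1-\mathbf b^\top\sigma .
$$
We have $\gamma_{\mathbf g}(\sigma)\ge\gamma(\sigma)$, with equality only if $\mathbf g=\operatorname{clip}(\mathbf F^\top\sigma)$.

The proof of Lemma 5, with the equations $\mathbf x_j^\top\sigma=g_j$ in place of $\mathbf x_j^\top\sigma=\pm1$, gives a minimizer $\sigma\ge\mathbf 0$ of $\gamma_{\mathbf g}$. The proof of Lemma 4 used only (3) and the convexity and continuity of the replaced term. Applied at $\sigma$, it gives $\hat{\mathbf z}\in Z$ with $\frac1n\hat{\mathbf z}^\top\mathbf g=-\gamma_{\mathbf g}(\sigma)$. Hence
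$$
V\le\tfrac1n\hat{\mathbf z}^\top\mathbf g=-\gamma_{\mathbf g}(\sigma)\le-\gamma(\sigma)\le V .
$$
Equality holds throughout, so $\sigma$ is an optimal weighting and $\mathbf g=\operatorname{clip}(\mathbf F^\top\sigma)$. ∎
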